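# On truncated conjugate gradient methods for general convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan proved that, for a strictly convex quadratic, the truncated conjugate gradient step gives at least half of the largest reduction available in a ball. We show that this property depends neither on a quadratic objective nor on conjugacy. For every differentiable convex function, the Dai–Yuan method under the Wolfe conditions and the Fletcher–Reeves method under the strong Wolfe conditions (curvature constant below 1/2) have gained a fixed fraction of the optimal reduction when they reach the boundary. The fraction depends only on the line search constants. For exact line searches on convex polynomials of degree $2m$, the sharp fraction is the smallest node of the $m$-point Gauss–Legendre rule on $[0,1]$. The Polak–Ribière method has no bound in terms of the line search constants. We then give a method that generates the usual CG iterates on quadratics and attains one half for every differentiable convex function that is bounded below. If the gradient is Lipschitz continuous, its number of gradient evaluations has the optimal order.

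**Key words.** convex optimization – trust region – nonlinear conjugate gradient – complexity

## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ \phi(x)\qquad\text{subject to}\qquad \|x\|\le\Delta, \tag{1}$$

where the norm is Euclidean and $\phi$ is convex and differentiable on $\mathbb R^n$, with $\phi(0)=0$ and $\nabla\phi(0)\ne0$. The function $\phi$ may be the quadratic model of a trust region algorithm, a convex polynomial model of higher degree [1, 14], or the objective function itself. Write

$$Pred(x)=-\phi(x),\qquad P(\Delta)=\max_{\|z\|\le\Delta}Pred(z). \tag{2}$$

Since $\phi(z/2)\le\phi(z)/2$, we have

$$P(\Delta)\le 2P(\Delta/2). \tag{3}$$

For quadratic $\phi$, Toint [17] and Steihaug [16] proposed to follow the conjugate gradient (CG) path from the origin and to stop where it leaves the ball. Yuan [19] showed that the resulting point $x^*$ satisfies

$$Pred(x^*)\ge\tfrac12P(\Delta) \tag{4}$$

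if the Hessian is positive definite. Thus reaching the boundary is by itself a proof of quality, whatever the dimension, the radius and the conditioning.

Yuan's proof compares the CG paths of a tridiagonal matrix and of its shifts, and it uses the mutual orthogonality of all the gradients. Later work on Krylov and quasi-Newton trust region steps [3, 4] and on the CG path [10] also concerns quadratics. For other functions, nonlinear CG methods lose both orthogonality and conjugacy. Their classical theory gives global convergence [2, 5, 6, 9], and worst-case bounds in terms of a condition number are given in [7]. We know of no analogue of (4) for them.

We prove three results.

- The classical Dai–Yuan and Fletcher–Reeves methods satisfy an analogue of (4) on every convex $\phi$, with a fraction determined by the line search (Theorem 1).
- For exact line searches this fraction is sharp, and for convex polynomials it is a Gauss–Legendre node (Theorem 2). The constant in (4) is the node of the midpoint rule.
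- A method with the same iterates as CG on quadratics satisfies (4) itself for every convex $\phi$ that is bounded below (Theorem 3). If $\nabla\phi$ has Lipschitz constant $L$, the method needs $O(1+\sqrt{L\Delta^2/P(\Delta)})$ gradients and line searches, without knowing $L$ (Theorem 4).

Two ideas in the proofs are old. The view of a CG direction as the slope of an average of tangent planes goes back to Wolfe [18]. The first of our two potentials has the form used for accelerated gradient methods [13], although there the distance is measured from an auxiliary sequence. Methods that reduce to CG on quadratics and have the optimal rate on smooth convex functions are also known, using plane searches [12] or a switch to accelerated gradient steps [11]. The new ingredient is a second potential, which makes the first one valid along the CG path itself.

## 2. The truncated nonlinear CG method

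Let $g_k=\nabla\phi(x_k)$. Starting from $x_1=0$ and $d_1=-g_1$, a nonlinear CG method computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}. \tag{5}$$

The parameters of Fletcher and Reeves [8] and of Dai and Yuan [5] are

$$\beta_k^{FR}=\frac{\|g_k\|^2}{\|g_{k-1}\|^2},\qquad \beta_k^{DY}=\frac{\|g_k\|^2}{d_{k-1}^T(g_k-g_{k-1})}.$$

We require the sufficient decrease condition

$$\phi(x_k+\alpha_kd_k)\le\phi(x_k)+c_1\alpha_kg_k^Td_k,\qquad 0<c_1\le\tfrac12, \tag{6}$$

and we use one of the following two settings throughout a run. The last column defines a number $\theta\in(0,\frac12]$.

| Setting | Parameter | Curvature condition | $\theta$ |
|---|---|---|---|
| (DY) | $0\le\beta_k\le\beta_k^{DY}$ | $g_{k+1}^Td_k\ge c_2g_k^Td_k$, with $0\le c_2<1$ | $c_1/(1+c_2)$ |
| (FR) | $0\le\beta_k\le\beta_k^{FR}$ | $\lvert g_{k+1}^Td_k\rvert\le -c_2g_k^Td_k$, with $0\le c_2<\frac12$ | $c_1(1-2c_2)/(1+c_2)$ |

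These ranges allow arbitrary restarts, as well as hybrid rules that clip another formula to the stated interval.

**Algorithm 1.** *(Truncated nonlinear CG method)*

*Step 0.* Set $x_1=0$ and $k=1$.

*Step 1.* If $g_k=0$, return $x^*=x_k$. Otherwise form $d_k$.

*Step 2.* Choose $\alpha_k>0$ satisfying (6) such that either $\|x_{k+1}\|\ge\Delta$ or the curvature condition holds.

*Step 3.* If $\|x_{k+1}\|\ge\Delta$, return the point $x^*$ of norm $\Delta$ on the segment $[x_k,x_{k+1}]$. Otherwise increase $k$ and go to Step 1.

Suitable step lengths always exist when $c_1<c_2$. In our analysis, however, $c_1$ and $c_2$ may be any constants in the stated ranges that the steps actually taken satisfy. Exact line searches have $c_2=0$, so the two parameter ranges coincide and $\theta=c_1$. On a strictly convex quadratic they also have $c_1=\frac12$, and $\beta_k=\beta_k^{FR}$ gives the Steihaug–Toint method.

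The next lemma contains all that we need about the directions. Its estimates are essentially those of Al-Baali [2] and of Dai and Yuan [5, 6].

**Lemma 1.** *In either setting there are $w_k>0$, $\lambda_k\in[0,1]$ and $a_k>0$ such that the vectors $v_0=0$, $v_k=w_kg_k+\lambda_kv_{k-1}$ satisfy $\alpha_kd_k=-a_kv_k$ and*

$$\|v_k\|^2\le w_k+\lambda_k\|v_{k-1}\|^2,\qquad g_k^Tv_k\ge\theta/c_1. \tag{7}$$

*Moreover,*

$$\phi(x_k-av_k)\le\phi(x_k)-\theta a\qquad(0\le a\le a_k). \tag{8}$$

*Proof.* We take $\lambda_1=0$. The recurrence for $v_k$ implies

$$\|v_k\|^2=w_k\left[g_k^Tv_k+\lambda_kg_k^Tv_{k-1}\right]+\lambda_k^2\|v_{k-1}\|^2 .$$

For the first part of (7) it is therefore enough to bound the bracket by 1.

In setting (DY), suppose inductively that $g_{k-1}^Td_{k-1}<0$. The denominator of $\beta_k^{DY}$ is then positive, and $\beta_k\le\beta_k^{DY}$ is equivalent to $g_k^Td_k\le\beta_kg_{k-1}^Td_{k-1}$. Hence $g_k^Td_k<0$, the case $\beta_k=0$ being obvious. Put

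$$w_k=\frac{-1}{(1+c_2)g_k^Td_k},\qquad v_k=-w_kd_k,\qquad \lambda_k=\frac{\beta_kg_{k-1}^Td_{k-1}}{g_k^Td_k}\in[0,1].$$

Then $g_k^Tv_k=1/(1+c_2)$ and $g_k^Tv_{k-1}\le c_2/(1+c_2)$, which gives (7).

In setting (FR), put

$$q=\frac{1+c_2}{1-c_2},\qquad w_k=\frac1{q\|g_k\|^2},\qquad v_k=-w_kd_k,\qquad \lambda_k=\frac{\beta_k}{\beta_k^{FR}}.$$

The numbers $t_k=qg_k^Tv_k$ satisfy $t_1=1$ and $|t_k-1|=q\lambda_k|g_k^Tv_{k-1}|\le c_2t_{k-1}$. By induction, $|t_k-1|\le c_2/(1-c_2)$. So the bracket equals $(2t_k-1)/q\le1$, and $t_k/q\ge(1-2c_2)/(1+c_2)$.

In both settings $a_k=\alpha_k/w_k$. Inequality (8) follows from (6) and (7) for $a=a_k$, and from convexity for smaller $a$. □

## 3. Two potentials along the conjugate gradient path

A *state* consists of a point $x$, a vector $v$, two weights $W,A\ge0$ and a level $F$, subject to

$$\|v\|^2\le W. \tag{9}$$

In the *initial state* all five are zero. We allow four operations, in which $g=\nabla\phi(x)$.

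- **(O1)** Decrease $F$.
- **(O2)** If $F\le\phi(x)$, replace $(v,W)$ by $(wg+\lambda v,\ w+\lambda W)$, where $w\ge0$ and $\lambda\in[0,1]$ are such that (9) remains true.
- **(O3)** For $a\ge0$, replace $(x,F,A)$ by $(x-av,\ F-a/2,\ A+aW)$.
- **(O4)** If $F\le\phi(x)$ and $h\ge0$, replace $(x,F,A)$ by $(x-hg,\ F-h\|g\|^2/2,\ A+h)$.

The last operation is needed only in Section 5. For linear CG, $A$ is the modulus of the derivative at zero of the residual polynomial, which serves as a time parameter in [10].

For a fixed $z\in\mathbb R^n$, define

$$E=\tfrac12\|z\|^2-\tfrac12\|x-z\|^2-A\,(F-\phi(z)), \tag{10}$$

$$G=v^T(x-z)+\tfrac12A-W\,(F-\phi(z)). \tag{11}$$

**Lemma 2.** *If $G\ge0$, then each operation keeps $G\ge0$ and does not decrease $E$.*

*Proof.* Primes denote new values. Operation (O1) decreases neither $E$ nor $G$. When $F\le\phi(x)$, convexity gives

$$S:=g^T(x-z)-(F-\phi(z))\ge0. \tag{12}$$

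For (O2) we have

$$E'=E,\qquad G'=\lambda G+\tfrac12(1-\lambda)A+wS.$$

For (O3), expanding (10) and (11) gives

$$E'=E+aG+\tfrac12a^2\left(W-\|v\|^2\right),\qquad G'=G+a\left(W-\|v\|^2\right).$$

For (O4) we obtain in the same way

$$E'=E+hS+\tfrac12hA\|g\|^2,\qquad G'=G+\tfrac12h\left(1-2v^Tg+W\|g\|^2\right).$$

By (9), the last parenthesis is at least $(1-\|v\|\|g\|)^2$. □

**Lemma 3.** *Every state obtained from the initial state by (O1)–(O4) has the following properties.*

*(a) If $x\ne0$, then $P(\|x\|/2)\le-F$.*

*(b) If $\phi(z)\le F$, then $\|x-z\|\le\|z\|$ and $\sqrt W\,(F-\phi(z))\le\|z\|$.*

*Proof.* Initially $E=G=0$. Hence $E\ge0$ and $G\ge0$ for every $z$. The first inequality reads

$$A\,(F-\phi(z))\le x^Tz-\tfrac12\|x\|^2. \tag{13}$$

If $x\ne0$, the choice $z=0$ shows that $A>0$. For $\|z\|\le\|x\|/2$ the right side of (13) is not positive, so $\phi(z)\ge F$. This proves (a).

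For (b), let $\varepsilon=F-\phi(z)\ge0$, $R=\|z\|$, $r=\|x-z\|$ and $y=\varepsilon\sqrt W$. From $E\ge0$ we get $A\varepsilon\le(R^2-r^2)/2$, so $r\le R$. Multiplying $G\ge0$ by $\varepsilon$ and using (9), we find

$$y^2\le yr+\tfrac14(R^2-r^2).$$

Thus $(y-r/2)^2\le R^2/4$, and $y\le(R+r)/2\le R$. □

## 4. Reduction obtained by the classical methods

**Theorem 1.** *Let $\phi$ be convex and differentiable, and consider a run of Algorithm 1 in setting (DY) or (FR). If it stops, then*

$$Pred(x^*)\ \ge\ 2\theta\,P(\Delta/2)\ \ge\ \theta\,P(\Delta). \tag{14}$$

*If it generates infinitely many iterates, then $\phi(x_k)\to\inf_{\mathbb R^n}\phi$.*

*Proof.* A stop in Step 1 returns a global minimizer, so consider a stop on the boundary. We attach states to the path, keeping $F=\phi(x)/(2\theta)$ at each iterate. Since $\phi(x)\le0$ and $2\theta\le1$, we have $F\le\phi(x)$.

At $x_k$ apply (O2) with $w_k$ and $\lambda_k$. This preserves (9), by (7). Then apply (O3) with $a=a_k$, or with the shorter step that leads to $x^*$. The level falls by $a/2$, while by (8) the quantity $\phi(x)/(2\theta)$ falls by at least $a/2$. So (O1) restores $F=\phi(x)/(2\theta)$. At $x^*$, Lemma 3(a) and (3) give (14).

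Now let the run be infinite. The values $\phi(x_k)$ decrease. Suppose that their limit exceeds $\phi(z)$ for some $z$. Then there are $N$ and $\eta>0$ such that

$$F_k:=\phi(x_N)-\frac{\phi(x_N)-\phi(x_k)}{2\theta}\ \ge\ \phi(z)+\eta\qquad(k\ge N).$$

In the state at $x_N$, reset $F$ to $F_N$ and enlarge $A$ until $G\ge0$ for this $z$. Continue as above with the levels $F_k\le\phi(x_k)$.

By Lemma 2, $E$ is bounded below, so $A$ and $x_k$ are bounded. The inequality $G\ge0$ gives $\eta W\le\sqrt W\|x-z\|+A/2$, so $W$ and $v_k$ are bounded too. By (8), $a_k\to0$, and therefore $x_{k+1}-x_k\to0$.

A differentiable convex function has a continuous gradient. Hence $(g_k-g_{k+1})^Tv_k\to0$. But the curvature condition and (7) bound this quantity below by $(1-c_2)\theta/c_1>0$, a contradiction. □

For quadratics, Theorem 1 contains (4). Its proof uses only relations between consecutive iterations, and as a result errors in the gradients do not accumulate.

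**Corollary 1.** *Suppose that Algorithm 1 uses, in all its formulae and tests, vectors $g_k$ with $\|g_k-\nabla\phi(x_k)\|\le\delta$. If it stops on the boundary, after any number of iterations, then $Pred(x^*)\ge\theta\,(P(\Delta)-3\delta\Delta)$.*

*Proof.* Lemma 1 is unchanged. For $\|z\|\le\Delta/2$, inequality (12) holds at every iterate if $\phi(z)$ is replaced by $\phi(z)+\frac32\delta\Delta$. Make this replacement in (10) and (11). The proof of Lemma 3(a) then gives $P(\Delta/2)-\frac32\delta\Delta\le Pred(x^*)/(2\theta)$, and we apply (3). □

We turn to polynomial models. Let $\xi_m$ be the smallest node of the $m$-point Gauss–Legendre rule on $[0,1]$. Thus

$$\xi_1=\frac12,\qquad \xi_2=\frac{3-\sqrt3}6\approx0.211,\qquad \xi_3=\frac{5-\sqrt{15}}{10}\approx0.113.$$

Quadrature with positive weights was applied to the Hessian of a convex polynomial, for a different inequality, in [1].

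**Theorem 2.** *Let $\phi$ be a convex polynomial of degree at most $2m$. Let Algorithm 1 use $0\le\beta_k\le\beta_k^{FR}$ and exact line searches, going to the boundary if the search ray has no minimizer. If it stops, then*

$$Pred(x^*)\ge\xi_m\,P(\Delta). \tag{15}$$

*For every $m$ the constant is best possible, already for $n=2$.*

*Proof.* A convex polynomial with no minimizer on a ray is affine on it, and then (6) is trivial. Otherwise let $p(t)=\phi(x_k+t\alpha_kd_k)$. Since $p'(1)=0$,

$$-p'(0)=\int_0^1p''(t)\,dt,\qquad p(0)-p(1)=\int_0^1t\,p''(t)\,dt.$$

Both integrands have degree at most $2m-1$, so the Gauss rule is exact for them. Its weights are positive and $p''\ge0$. Hence $p(0)-p(1)\ge-\xi_mp'(0)$. Theorem 1 now applies with $c_1=\xi_m$ and $c_2=0$.

For sharpness, fix $\varepsilon>0$. Let $u''$ be a positive multiple of the square of the monic polynomial whose zeros are the other $m-1$ nodes. Normalize $u$ by $u(0)=u'(0)=0$ and $u'(1)=1+\varepsilon^2$. By the Gauss rule, $u'(1)-u(1)=\xi_mu'(1)$. Take

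$$\phi(s,t)=-s-\varepsilon t+u(t/\varepsilon),\qquad \Delta=\sqrt{1+\varepsilon^2}.$$

The first line search ends at the boundary point $(1,\varepsilon)$, with reduction $(1+\varepsilon^2)\xi_m$. The feasible point $(1,0)$ has reduction 1. Let $\varepsilon\to0$. □

In this example $u''$ may be replaced by any continuous nonnegative function whose centre of mass on $[0,1]$ is $c_1$. So the fraction $\theta$ in Theorem 1 is sharp for every $c_1$ when $c_2=0$.

The upper bound on $\beta_k$ cannot be omitted. The Polak–Ribière parameter [15] is $g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2$. It also gives linear CG on quadratics, but it behaves differently here.

**Proposition 1.** *There are smooth convex functions on $\mathbb R^3$ for which the Polak–Ribière method reaches the boundary in three steps, with $\beta_k>0$ and exact line searches satisfying (6) for $c_1=\frac12$, while $Pred(x^*)/P(\Delta)$ is arbitrarily small.*

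*Proof.* For $K\ge3$ put $c=\sqrt{1-K^{-2}}$ and $b=1+K/2+1/(2K)$. Define

$$g_1=(1,0,0),\quad g_2=(0,K,0),\quad g_3=(1/K,-1,c),\quad g_4=(-1/(bK),1,0),$$

$$v_1=(1,0,0),\quad v_2=(1,1/K,0),\quad v_3=(b,1/K,c/2).$$

For these gradients the Polak–Ribière parameters are $\beta_2^{FR}$ and $(1+K/2)\beta_3^{FR}$, and the directions are $d_k=-\|g_k\|^2v_k$. Direct calculation gives $g_k^Tv_k=1$, $g_{k+1}^Tv_k=0$, and

$$g_i^Tv_k\ge1\quad(i\le k),\qquad g_i^Tv_k\le1/K\quad(i>k). \tag{16}$$

Let $x_1=0$, $x_{k+1}=x_k-v_k$, and $\ell_i(x)=-(i-1)/2+g_i^T(x-x_i)$. By (16), $\ell_i(x_j)<\ell_j(x_j)$ for $i\ne j$.

Convolve $\max_i\ell_i$ with a smooth even probability density of sufficiently small support. This gives a smooth convex $\phi\le1+\max_i\ell_i$ that equals $\ell_i$ near $x_i$. Each $x_{k+1}$ minimizes $\phi$ on its search line, and (6) holds with equality for $c_1=\frac12$.

The norm increases along the path. With $\Delta=\|x_4\|\ge K/2$ we therefore have $x^*=x_4$ and $Pred(x^*)=3/2$. On the other hand, $\ell_i(0)\le0$, and each $g_i$ has inner product at least $\frac12$ with $(1,1,3)$. Hence $P(\Delta)\ge\Delta/(2\sqrt{11})-1$, which tends to infinity with $K$. □

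## 5. A conjugate gradient path that always gives one half

Theorem 2 shows that exact line searches lose the constant $\frac12$ outside the quadratic case. Also, Theorem 1 does not bound the number of iterations. Two changes deal with these points. We scale each new gradient so that (9) is an equality, however inexact the last search was. When a CG step makes too little progress, we insert a steepest descent step, but we keep the accumulated direction instead of restarting.

In this section $\phi$ is bounded below.

**Algorithm 2.**

*Step 0.* Set $x_1=0$, $v_0=0$ and $k=1$.

*Step 1.* If $g_k=0$, return $x^*=x_k$. Otherwise set

$$\sigma_k=1-2g_k^Tv_{k-1},\qquad w_k=\sigma_k/\|g_k\|^2,\qquad v_k=v_{k-1}+w_kg_k. \tag{17}$$

If $\|v_k\|\,Pred(x_k)\ge\Delta$, return $x^*=x_k$.

*Step 2.* Find $h_k>0$ such that

$$\phi(x_k-hg_k)\le\phi(x_k)-\tfrac34h\|g_k\|^2 \tag{18}$$

holds for $h=h_k$ and fails for $h=2h_k$. Set $y_k=x_k-h_kg_k$ and $\delta_k=h_k\|g_k\|^2/4$.

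*Step 3.* Choose $a>0$ with $\phi(x_k-av_k)\le\phi(x_k)-a/2$. If

$$a\left(1-2\nabla\phi(x_k-av_k)^Tv_k\right)\ge\delta_k, \tag{19}$$

set $a_k=a$, extend the path by the segment from $x_k$ to $x_{k+1}=x_k-a_kv_k$, and go to Step 5.

*Step 4.* Find $a_k>0$ with $\delta_k/2\le\psi(a_k)\le\delta_k$, where

$$\psi(a)=\phi(y_k-av_k)-\phi(y_k)+a/2 .$$

Extend the path from $x_k$ to $y_k$ and then to $x_{k+1}=y_k-a_kv_k$.

*Step 5.* If the path has met the boundary, return its first point $x^*$ of norm $\Delta$. Otherwise increase $k$ and go to Step 1.

The method stores a fixed number of vectors. Each iteration needs at most two new gradients and three one-dimensional searches. These searches may be inexact, and they use only function values.

**Lemma 4.** *Algorithm 2 is well defined, and*

$$w_k>0,\qquad \|v_k\|^2=\sum_{i\le k}w_i,\qquad a_k\sigma_{k+1}\ge\delta_k,\qquad a_k\le2\left(\phi(x_k)-\phi(x_{k+1})\right). \tag{20}$$

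*Every point $x$ of the path belongs to a state obtained from the initial one, with $\phi(x)\le F$. At $x_k$, after (17), the state can be chosen with $F=\phi(x_k)$ and $W=\|v_k\|^2$.*

*Proof.* We have $\sigma_1=1$. Suppose that $\sigma_k>0$. By (17),

$$\|v_k\|^2-\|v_{k-1}\|^2=w_k(2g_k^Tv_{k-1}+\sigma_k)=w_k,\qquad g_k^Tv_k=\tfrac12(1+\sigma_k)>\tfrac12.$$

So every small $a$ satisfies the decrease condition of Step 3. Inequality (18) holds for small $h$ and fails for large $h$, so doubling or halving finds $h_k$. The function $\psi$ is convex, vanishes at zero and tends to infinity. Hence bracketing and bisection complete Step 4.

After Step 3, the inequality $a_k\sigma_{k+1}\ge\delta_k$ is (19). After Step 4 it follows from

$$a_k\sigma_{k+1}=2a_k\psi'(a_k)\ge2\psi(a_k)\ge\delta_k.$$

In particular $\sigma_{k+1}>0$.

Suppose that $F=\phi(x_k)$. Update (17) is (O2) with $\lambda=1$. Points of the segment in Step 3 are reached by (O3), and they satisfy $\phi(x)\le F$ by convexity.

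In Step 4, points of $[x_k,y_k]$ are reached by (O4), and again $\phi(x)\le F$. At $y_k$ we have $F=\phi(x_k)-2\delta_k$, while (18) gives $\phi(y_k)\le F-\delta_k$. Points of $[y_k,x_{k+1}]$ are then reached by (O3). They satisfy $\phi(x)\le F$, because $\psi\le\delta_k$ on $[0,a_k]$.

In both cases the level has fallen by at least $a_k/2$, which gives the last part of (20). Finally, (O1) lowers it to $\phi(x_{k+1})$. □

**Theorem 3.** *Let $\phi$ be convex, differentiable and bounded below. Any point returned by Algorithm 2 satisfies*

$$Pred(x^*)\ge\tfrac12P(\Delta),$$

*and a point returned on the boundary satisfies $Pred(x^*)\ge P(\Delta/2)$.*

*If $\phi$ is a strictly convex quadratic and Step 3 takes the largest admissible $a$, the path is the linear CG path. In that case $x^*$ is the Steihaug–Toint point, unless the second test in Step 1 stops the method earlier.*

*Proof.* On the boundary, Lemmas 3(a) and 4 give $P(\Delta/2)\le-F\le Pred(x^*)$, and we use (3).

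At an iterate $x_k$ inside the ball, apply Lemma 3(b) with $z$ a solution of (1). It gives

$$\|v_k\|\left(P(\Delta)-Pred(x_k)\right)\le\Delta. \tag{21}$$

The second test in Step 1 therefore implies $P(\Delta)\le2Pred(x_k)$. The case $g_k=0$ is trivial.

Let $\phi$ be a strictly convex quadratic, and suppose that $x_1,\dots,x_k$ are CG iterates. Then $\sigma_i=1$ for $i\le k$. So $v_k=\sum_{i\le k}g_i/\|g_i\|^2$, which is a negative multiple of the CG direction [19, Lemma 2], and $g_k^Tv_k=1$.

The largest admissible $a$ is thus the exact minimizer along $-v_k$, and it reduces $\phi$ by $a/2$. The new point minimizes $\phi$ over the span of $g_1,\dots,g_k$, which contains $y_k$. Hence $a/2\ge3\delta_k$. The left side of (19) equals $a$, so the step is accepted. □

It remains to count iterations. The numbers $\sigma_k$ may be small, but by (20) a small $\sigma_{k+1}$ can only follow a step $a_k$ that is large compared with $\delta_k$. The next lemma exploits this.

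**Lemma 5.** *Let $\nabla\phi$ have Lipschitz constant $L$. If $p<q$, $N=q-p$, and $v_q$ is computed, then*

$$N\le\left(\frac{\|g_q\|}{\|g_p\|}\right)^{1/N}\|v_q\|\sqrt{32L\left(\phi(x_p)-\phi(x_q)\right)}. \tag{22}$$

*Proof.* Inequality (18) holds for all $h\le1/(2L)$. Hence $h_k>1/(4L)$, and (20) gives

$$w_{k+1}a_k\ge\frac{\delta_k}{\|g_{k+1}\|^2}\ge\frac{\|g_k\|^2}{16L\|g_{k+1}\|^2}.$$

The inequality of arithmetic and geometric means, the Cauchy–Schwarz inequality and (20) now yield

$$\frac N{4\sqrt L}\left(\frac{\|g_p\|}{\|g_q\|}\right)^{1/N}\le\sum_{k=p}^{q-1}\sqrt{w_{k+1}a_k}\le\|v_q\|\sqrt{2\left(\phi(x_p)-\phi(x_q)\right)}.\qquad\square$$

**Theorem 4.** *Let $\phi$ be convex and bounded below, and let $\nabla\phi$ have Lipschitz constant $L$ on $\mathbb R^n$.*

*(a) Algorithm 2 stops after at most $1+13\sqrt{L\Delta^2/P(\Delta)}$ executions of Step 2.*

*(b) If it is run with $\Delta=\infty$ and $z$ minimizes $\phi$, then $\|x_k-z\|\le\|z\|$ and*

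$$\phi(x_k)-\phi(z)\le 784\,L\|z\|^2/k^2 .$$

*Proof.* (a) Write $P=P(\Delta)$ and $\kappa=\sqrt{L\Delta^2/P}$. Suppose that iteration $q\ge2$ reaches Step 2. Then $\|v_q\|Pred(x_q)<\Delta$, and adding (21) gives $\|v_q\|\le2\Delta/P$.

Convexity gives $\|g_1\|\ge P/\Delta$. Since $\|g_q\|\le\|g_1\|+L\Delta$, we get $\|g_q\|/\|g_1\|\le1+\kappa^2\le e^\kappa$. Also $Pred(x_q)\le P$. With $p=1$, inequality (22) becomes

$$N\le8\sqrt2\,\kappa\,e^{\kappa/N}.$$

As $8\sqrt2\,e^{1/13}<13$, this forces $q-1=N\le13\kappa$.

(b) Let $R=\|z\|$ and $\varepsilon_k=\phi(x_k)-\phi(z)$. The sequence $\varepsilon_k$ decreases. Lemma 3(b) gives $\|x_k-z\|\le R$ and $\|v_k\|\varepsilon_k\le R$.

Fix $\eta>0$ and put $\kappa=\sqrt{LR^2/\eta}$. Suppose that some $\varepsilon_k$ lies in $(\eta,2\eta]$, and let $p$ and $q$ be the first and any later such index. Then

$$\|v_q\|\le R/\eta,\qquad \|g_p\|\ge\eta/R,\qquad \|g_q\|^2\le2L\varepsilon_q\le4L\eta.$$

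Thus $\|g_q\|/\|g_p\|\le2\kappa\le e^\kappa$, and (22) gives $N\le\sqrt{32}\,\kappa\,e^{\kappa/N}$. As $\sqrt{32}\,e^{1/7}<7$, we obtain $N\le7\kappa$.

Moreover $\kappa>1$, because $\eta<\varepsilon_1\le LR^2/2$. So at most $8\kappa$ indices satisfy $\varepsilon_k\in(\eta,2\eta]$. Summing over $\eta=2^j\varepsilon$, $j\ge0$, shows that at most $28\sqrt{LR^2/\varepsilon}$ indices satisfy $\varepsilon_k>\varepsilon$. Letting $\varepsilon$ increase to a given positive $\varepsilon_k$ proves the bound. □

The order in (a) cannot be improved, uniformly in $n$, by any method whose points lie in the span of the gradients evaluated so far. This follows from the usual chain example (compare [13]). Take

$$\phi(s_1,\dots,s_n)=-s_1+\tfrac12\sum_{i=1}^n(s_i-s_{i+1})^2,\qquad s_{n+1}=0,\qquad \Delta=n^{3/2}.$$

Here $L=4$ is a Lipschitz constant and $P(\Delta)=n/2$, so $\sqrt{L\Delta^2/P(\Delta)}=\sqrt8\,n$. After $k$ gradient evaluations only the first $k$ coordinates can be nonzero, and the best reduction on that subspace is $k/2$. Hence (4) requires $k\ge n/2$.

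Algorithm 2 therefore carries three properties of the Steihaug–Toint method over to smooth convex functions: fixed storage, half of the optimal reduction, and the optimal order of gradient evaluations. The count in Theorem 4 does not include the function values used inside the line searches, and we claim no such count for Algorithm 1. All the bounds remain valid for preconditioned iterations, provided that the ball and the Lipschitz constant refer to the norm defined by the preconditioner.
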